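# Steering the River: Optimal Ballots for Competing Coalitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Malanowski showed that the winners of the River voting method under Parallel Universe Tiebreaking (PUT) can be computed in polynomial time. To find a tiebreak that favors a given alternative, he grows a tree in the *semi-River diagram* with a directed version of Prim's algorithm. We ask whether voters can exert the same control by casting the order in which this tree grows as a ballot.

They can, once the semi-River diagram is extended to intervals of margins. This leads to a solution of the game between two opposing coalitions. Suppose that some ballots are known, and that the remaining voters form a coalition of total weight $W$ and an opposition of total weight $R$. For every nonempty proper subset $B$ of the alternatives, we compute in polynomial time an integer $\operatorname{val}(B)$ and a ballot, both independent of $W$ and $R$. The coalition can force some PUT winner to lie in $B$ exactly if $W-R\ge\operatorname{val}(B)$. It can force all PUT winners to lie in $B$ exactly if $W-R>\operatorname{val}(B)$. In both cases it suffices that all its members cast the computed ballot, whatever the order of voting. An analogous result holds for every tiebreak fixed in advance.

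In contrast, it is NP-complete to decide whether a given edge occurs in the River diagram under some tiebreak. So the exact semi-River diagram conjectured by Malanowski cannot be computed in polynomial time unless P = NP.

# 1 Introduction

## Motivation

The River method of Heitzig [DBH25] considers the pairwise defeats of an election from strongest to weakest. It accepts a defeat unless the loser is already defeated or a cycle would arise. The accepted defeats form a tree, whose root wins. Without the first restriction, one obtains Ranked Pairs [Tid87].

When defeats are equally strong, their order can decide the election. Parallel Universe Tiebreaking selects every alternative that wins for some order. Recognizing these alternatives is NP-complete for Ranked Pairs [BF12]. For River it takes polynomial time, as shown by Malanowski [Mal24] and, with a refined algorithm, by Döring, Malanowski and Neubert [DMN26].

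Their proofs tell an official who controls the tiebreak how to elect a favorite. Voters have a different kind of control. They can overturn strict inequalities between margins, but a ballot changes all margins at once and has to be transitive. Other voters may also respond to it. We ask whether the construction for the official can be turned into a strategy for voters.

## Manipulation and Its Complexity

The computational study of strategic voting goes back to Bartholdi, Tovey and Trick [BTT89]. In *weighted coalitional manipulation*, a coalition of weighted voters knows all other ballots and tries to make a given alternative win. This is NP-complete for many methods, including Copeland and Maximin with four alternatives [CSL07]. For Ranked Pairs, it is NP-complete with a single unweighted manipulator [Xia+09].

The closest positive results concern Schulze's method [Sch11]. Parkes and Xia gave a polynomial algorithm for one manipulator [PX12]. Gaspers, Kalinowski, Narodytska and Walsh treated coalitions [Gas+13], and Müller and Kosub completed the weighted case [MK20]. We take two ideas from this line of work. Each margin is bounded by its present value plus or minus the weight of the coalition, and a common ballot is read off a tree of strong paths. Identical ballots for Schulze's method were also studied in [MS12].

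In these results the coalition votes last. Hemaspaandra, Hemaspaandra and Rothe introduced *online manipulation*, in which manipulators and other voters take turns and the coalition must succeed against all later ballots [HHR14]. The weighted problem is in P for Plurality, $\mathrm{P}^{\mathrm{NP}}$-complete for Veto, and PSPACE-complete for some methods whose winners are easy to compute. To our knowledge, the complexity of manipulating River has not been determined in any of these models.

## River and the Goal of this Paper

We solve these problems for River with any number of alternatives and arbitrary voter weights. In a contest over whether the winners lie in a set $B$, only the difference between the total weights of the two sides matters. Each side has one optimal ballot, which can be computed in polynomial time and announced in advance. The theorem of [Mal24] is the case in which both weights are zero.

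We also address a conjecture from [Mal24]: that the semi-River process can be adjusted to keep exactly the edges occurring in some River diagram. No such adjustment has polynomial runtime unless P = NP.

# 2 Preliminaries

## 2.1 Basic Definitions

Let $A$ be a set of $n\ge2$ alternatives. The set $E$ of *edges* consists of all ordered pairs of distinct alternatives. A *weighting* is any function $\mu\colon E\to\mathbb R$, and $\|\mu\|=\max_{e\in E}|\mu(e)|$. Inequalities between weightings, and sums such as $\mu+r$ with a number $r$, are meant edgewise.

A *ballot* $\sigma$ is a linear order of $A$. An edge $(x,y)$ is *forward* for $\sigma$ if $x$ is ranked above $y$, and *backward* otherwise. We identify $\sigma$ with the weighting that is $1$ on forward edges and $-1$ on backward edges.

A *preference profile* is a list of ballots $\sigma_i$ with nonnegative integer weights $c_i$. Its *margins* are $m=\sum_i c_i\sigma_i$. They satisfy $m(x,y)=-m(y,x)$ and all have the same parity. General weightings need not have these properties. Runtimes count arithmetic operations and comparisons, with the margins given.

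## 2.2 Definition of River

**Definition 2.1.** Given an ordering $o$ of $E$, *River* starts with the graph $(A,\emptyset)$ and processes the edges in this order. It accepts $(x,y)$ unless one of the following holds.

- **[BC]** The alternative $y$ already has an incoming edge.
- **[CC]** There already is a path from $y$ to $x$.

The resulting graph is the *River diagram* of $o$.

At all times the graph is a forest of rooted trees. An edge $(x,y)$ is accepted exactly if $y$ is a root and $x$ lies in a different tree. Two alternatives cannot both be roots once an edge between them has been processed. So the diagram is a single tree, and its root is the *winner* of $o$.

An ordering is *descending* for $\mu$ if $\mu$ does not increase along it. We write $\operatorname{RV-PUT}(\mu)$ for the set of winners of all descending orderings. For the margins of a profile, the tree is complete before the first negative edge is processed. Our definition therefore agrees with that of [Mal24], which omits negative edges.

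## 2.3 The Distance to Winning

Let $\operatorname{Win}(w)=\{\mu\mid w\in\operatorname{RV-PUT}(\mu)\}$. This set is nonempty, since $w$ wins if its outgoing edges come first. For a weighting $m$, define
$$\theta_m(w)=\inf\{\|\mu-m\|\mid \mu\in\operatorname{Win}(w)\}.$$
Ballots of total weight $W$ change each margin by at most $W$. So $\theta_m(w)$ is a lower bound on the weight needed to make $w$ win.

**Lemma 2.2.** The set $\operatorname{Win}(w)$ is closed, so the infimum is attained. Moreover, $2\theta_m(w)$ is a difference of two values of $m$. In particular, $\theta_m(w)$ is an integer if $m$ gives the margins of a profile.

*Proof.* The set $C_o$ of weightings for which $o$ is descending is closed, and $\operatorname{Win}(w)$ is a finite union of such sets. It suffices to show that the distance from $m$ to $C_o$ is
$$r_o=\tfrac12\max_{i\le j}\bigl(m(o[j])-m(o[i])\bigr).$$
Let $\mu\in C_o$ have distance $r$ from $m$. For $i\le j$ we have $m(o[j])-r\le\mu(o[j])\le\mu(o[i])\le m(o[i])+r$, so $r\ge r_o$. Conversely, $\mu(o[i])=\max_{j\ge i}m(o[j])-r_o$ defines an element of $C_o$ within distance $r_o$ of $m$. ∎

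# 3 Results

## Overview

We construct the optimal ballots in four steps.

1. Build a semi-River diagram from lower and upper bounds on the margins (Section 3.1).
2. Read off an *attacking ballot* by running directed Prim on it (Section 3.2).
3. Read off a *defending ballot* from its strong components (Section 3.3).
4. Choose the bounds so that one of these ballots is optimal (Section 3.4).

Section 3.5 treats single edges of the River diagram.

## 3.1 The Interval Semi-River Diagram

In Sections 3.1 to 3.3, fix two weightings $\ell\le u$. The following process is optimistic about every alternative. An edge may be used in a rebutting path at its upper weight, but it has to be rebutted only at its lower weight.

**Definition 3.1 (The interval semi-River process).** Start with $D=(A,\emptyset)$ and all alternatives *active*. For each value $k$ taken by $\ell$ or $u$, in decreasing order, do the following.

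1. Add to $D$ every edge $(x,y)$ with $u(x,y)=k$ whose target $y$ is active.
2. For every active $y$, check whether there is an edge $(z,y)$ with $\ell(z,y)=k$ such that $D$ has no path from $y$ to $z$. If so, $y$ is *eliminated* and ceases to be active. Set $d(y)=k$, and let $g_y$ be one such edge.

The alternatives that are never eliminated are the *survivors*. They form the set $S(\ell,u)$, and for them we set $d(y)=-\infty$.

For $\ell=u$, this is the semi-River process of [Mal24], run on all of $E$ and without its cycle condition. Elimination plays the role of the state "fixedly dominated" in [DMN26].

From now on, $D$ denotes the final diagram and $D[k]$ its spanning subgraph of edges with $u(e)\ge k$. Step 2 for the value $k$ inspects exactly $D[k]$. This gives the following facts.

**Observation 3.2.**

1. An edge $(x,y)$ is in $D$ if and only if $u(x,y)\ge d(y)$.
2. If $\ell(z,y)>d(y)$, then $D[\ell(z,y)]$ has a path from $y$ to $z$.
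3. If $y$ is eliminated and $g_y=(z,y)$, then $\ell(g_y)=d(y)$. The graph $D[d(y)]$ contains $g_y$ but no path from $y$ to $z$.

**Lemma 3.3.** The process can be run in time $\mathcal O(n^2\log n)$.

*Proof.* Sorting the values takes this time. When $(z,y)$ is checked in Step 2, it is already in the diagram, since $y$ is active and $u(z,y)\ge\ell(z,y)$. So the check asks whether $y$ and $z$ lie in the same strong component. The strong components of a graph on $n$ vertices can be maintained under edge insertions in total time $\mathcal O(n^2\log n)$ [Ben+16]. There are $\mathcal O(n^2)$ checks, each of which takes two lookups in a disjoint-set forest. ∎

## 3.2 The Attacking Ballot

Let $w$ be a survivor. By Observation 3.2(2), it has a path in $D$ to every other alternative. We can therefore run the directed Prim algorithm of [Mal24] on $D$ with weights $u$.

**Definition 3.4.** Initially only $v_1=w$ is *explored*. An edge of $D$ is *crossing* if it leads from an explored to an unexplored alternative. For $h=2,\dots,n$, choose a crossing edge $e_h$ that maximizes $u$, and explore its target $v_h$. The *attacking ballot* for $w$ is
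$$v_1\succ v_2\succ\dots\succ v_n.$$
We put $f_1=-\infty$ and $f_h=u(e_h)$ for $h\ge2$.

The next lemma adapts the crossing-edge argument by which [Mal24] shows that directed Prim finds recursively strongest paths. It gives a condition on rankings similar in spirit to the stacks that describe Ranked Pairs [ZT89].

**Lemma 3.5.** Let $i<j$ and $k=\ell(v_j,v_i)$. If $k>f_i$, then $f_h\ge k$ for all $h$ with $i<h\le j$.

*Proof.* We have $f_i\ge d(v_i)$. For $i\ge2$ this follows from $e_i\in D$, and for $i=1$ both sides are $-\infty$. Hence $k>d(v_i)$, and $D[k]$ has a path from $v_i$ to $v_j$ by Observation 3.2(2). When $e_h$ is chosen, $v_i$ is explored and $v_j$ is not. So some edge of this path is crossing, and $f_h\ge k$. ∎

We now show that $w$ wins even if forward edges are strengthened and backward edges are weakened by arbitrary, unequal amounts. Such changes can alter the River diagram, so the proof follows only the roots of its trees.

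**Theorem 3.6.** Let $w\in S(\ell,u)$, and let forward and backward refer to an attacking ballot for $w$.

1. If $\mu\ge u$ on forward edges and $\mu\le\ell$ on backward edges, then $w\in\operatorname{RV-PUT}(\mu)$.
2. If all these inequalities are strict, then $\operatorname{RV-PUT}(\mu)=\{w\}$.

*Proof.* Consider the following property of an ordering:

> (∗) If $h\ge 2$ and $g$ is a backward edge with $f_h\ge\ell(g)$, then $e_h$ comes before $g$.

The edges $e_h$ are forward, so $f_h\ge\ell(g)$ implies $\mu(e_h)\ge\mu(g)$. In Part 1, a descending ordering that places $e_2,\dots,e_n$ first among edges of equal weight therefore satisfies (∗). In Part 2, every descending ordering does. It remains to show that $w$ wins every ordering with (∗).

Write $\operatorname{root}(x)$ for the root of the current tree of $x$. We prove the following invariant of River:

> (I) For every $x$, the alternative $\operatorname{root}(x)$ is $x$ itself or is ranked above $x$.

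It holds initially. Suppose it has held so far. Then no $v_h$ whose edge $e_h$ has been processed is a root. Indeed, the source of $e_h$ is ranked above $v_h$, so by (I) it was not in a tree with root $v_h$. If $v_h$ was still a root when $e_h$ was processed, then $e_h$ was accepted.

Now let River accept an edge $g=(x,y)$. The members of the tree of $y$ receive the new root $\operatorname{root}(x)\ne y$. So it suffices to show that $\operatorname{root}(x)$ is ranked above $y$.

**Case I: $g$ is forward.** The alternative $x$ is ranked above $y$, and by (I) so is $\operatorname{root}(x)$.

**Case II: $g$ is backward.** Write $g=(v_j,v_i)$ with $i<j$. Since $v_i$ is still a root, either $i=1$ or $e_i$ has not been processed. In both cases $f_i<\ell(g)$, in the latter by (∗). Lemma 3.5 gives $f_h\ge\ell(g)$ for $i<h\le j$. By (∗), all these edges $e_h$ have been processed. So none of $v_{i+1},\dots,v_j$ is a root. By (I), $\operatorname{root}(v_j)$ is one of $v_1,\dots,v_j$, and it is not $v_i$. Hence it is ranked above $v_i$.

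This proves (I). As nothing is ranked above $w$, it is the root of the final tree. ∎

**Example 3.7.** Running directed Prim on all edges instead of $D$ can give a wrong ballot. Let
$$m(z,y)=m(a,b)=12,\qquad m(w,y)=m(y,a)=m(b,w)=6,\qquad m(w,a)=4,$$
and let all other pairs be tied. On all edges, Prim yields $w\succ y\succ a\succ b\succ z$. After one such ballot, River accepts $(a,b)$, $(z,y)$, $(y,a)$ and $(b,w)$, and $z$ is the only winner.

With $\ell=m-1$ and $u=m+1$, the alternative $y$ is eliminated at value $11$, so $(w,y)\notin D$. The alternative $w$ survives, and its attacking ballot is $w\succ a\succ b\succ z\succ y$. By Theorem 3.6, one such ballot makes $w$ a PUT winner.

## 3.3 The Defending Ballot

An attacking ballot serves one alternative. A coalition that is outweighed by its opposition may be unable to secure any particular winner, yet still be able to keep some alternatives from winning. For this purpose we construct a ballot that works against all eliminated alternatives at once. It uses the nested strong components of the graphs $D[k]$, a hierarchy studied by Tarjan [Tar83] that is also implicit in Schulze's method.

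**Definition 3.8.** Let $k_1<\dots<k_s$ be the distinct finite values of $d$. For each $i$, number the strong components of $D[k_i]$ in topological order, and let $c_i(x)$ be the number of the component of $x$. The *defending ballot* lists the alternatives from top to bottom in increasing lexicographic order of
$$(c_1(x),\dots,c_s(x)).$$
The topological orders and the remaining ties are determined by a fixed rule.

Since $s\le n$, this ballot can be computed in time $\mathcal O(n^3)$.

**Lemma 3.9.** Let $y$ be eliminated and $g_y=(z,y)$. The defending ballot has a top segment $Z$ with $z\in Z$ and $y\notin Z$ such that no edge of $D[d(y)]$ leads from $A\setminus Z$ to $Z$.

*Proof.* Let $d(y)=k_j$ and $c(x)=(c_1(x),\dots,c_j(x))$. The set $Z=\{x\mid c(x)<_{\mathrm{lex}}c(y)\}$ is a top segment that does not contain $y$.

An edge $(a,b)$ of $D[k_j]$ lies in $D[k_i]$ for all $i\le j$. So $c_i(a)\le c_i(b)$ for all these $i$, and $b\in Z$ implies $a\in Z$.

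By Observation 3.2(3), these inequalities apply to $(z,y)$, and the one for $i=j$ is strict. Hence $z\in Z$. ∎

The roles of $\ell$ and $u$ in the next theorem are the reverse of those in Theorem 3.6.

**Theorem 3.10.** Let forward and backward refer to the defending ballot. If $\mu\ge\ell$ on forward edges and $\mu\le u$ on backward edges, then $\operatorname{RV-PUT}(\mu)\subseteq S(\ell,u)$.

*Proof.* Run River with any ordering that is descending for $\mu$. For every eliminated $y$, the edge $g_y$ is forward by Lemma 3.9. Thus
$$\mu(g_y)\ge\ell(g_y)=d(y).\tag{1}$$

**Claim 1.** Let $y$ be eliminated. If all backward edges accepted before $g_y$ is processed lie in $D$, then $y$ has an incoming edge once $g_y$ has been processed.

Let $g_y=(z,y)$, and take $Z$ from Lemma 3.9. Assume towards contradiction that [CC] holds for $g_y$. The path from $y$ to $z$ contains an edge $e$ from $A\setminus Z$ to $Z$. This edge is backward, so it lies in $D$. It was processed before $g_y$, and so
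$$u(e)\ge\mu(e)\ge\mu(g_y)\ge d(y).$$
Thus $e$ lies in $D[d(y)]$, contrary to Lemma 3.9. So either [BC] holds for $g_y$ or $g_y$ is accepted. This proves Claim 1.

**Claim 2.** Every accepted backward edge lies in $D$.

Otherwise, let $e=(x,y)$ be the first one that does not. By Observation 3.2(1), $u(e)<d(y)$, so $y$ is eliminated. With (1) we obtain $\mu(e)\le u(e)<d(y)\le\mu(g_y)$. Hence $g_y$ is processed before $e$. By the choice of $e$, Claim 1 applies, and [BC] rejects $e$. This contradiction proves Claim 2.

By the two claims, every eliminated alternative receives an incoming edge. So the winner is a survivor. ∎

The two theorems together determine the possible winners when margins are only known up to intervals.

**Corollary 3.11.** We have
$$S(\ell,u)=\bigcup_{\ell\le\mu\le u}\operatorname{RV-PUT}(\mu).$$
In particular, $S(m-r,m+r)=\{w\mid\theta_m(w)\le r\}$ for every weighting $m$ and every $r\ge0$.

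*Proof.* Theorem 3.10 applies to every $\mu$ between $\ell$ and $u$. Conversely, for a survivor $w$, apply Theorem 3.6 to the weighting that equals $u$ on the forward edges and $\ell$ on the backward edges of its attacking ballot. The last statement follows with Lemma 2.2. ∎

## 3.4 The Algorithm to Compute Optimal Ballots

### Building the Ballot

Fix a weighting $m\colon E\to\mathbb Z$ and a set $B$ with $\emptyset\ne B\subsetneq A$. Put $\theta_m(B)=\min_{b\in B}\theta_m(b)$ and
$$\operatorname{val}(B)=\theta_m(B)-\theta_m(A\setminus B).$$
At least one of the two terms is zero, because $m$ has a winner. By Lemma 2.2, $2\operatorname{val}(B)$ is an integer, and for the margins of a profile so is $\operatorname{val}(B)$. Also,
$$\operatorname{val}(A\setminus B)=-\operatorname{val}(B).\tag{2}$$

**Definition 3.12.** The ballot $\sigma_B$ is chosen as follows.

1. If $\operatorname{val}(B)\ge0$, let $r=\operatorname{val}(B)=\theta_m(B)$ and choose $w\in B$ with $\theta_m(w)=r$. Then $\sigma_B$ is an attacking ballot for $w$ with bounds $m-r$ and $m+r$.
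2. If $\operatorname{val}(B)<0$, let $r=\theta_m(A\setminus B)-\frac14$. Then $\sigma_B$ is the defending ballot with bounds $m-r$ and $m+r$.

In the first case, $w$ is a survivor by Corollary 3.11. In the second, $r>0$ by Lemma 2.2.

### Proof of Optimality and Computational Tractability

**Theorem 3.13.** The number $\operatorname{val}(B)$ and the ballot $\sigma_B$ can be computed in time
$$\mathcal O\bigl(n^3+n^2\log n\cdot\log(\|m\|+2)\bigr).$$
Let $W,R\ge0$ and $\mu=m+W\sigma_B+\eta$, where $\eta$ is any weighting with $\|\eta\|\le R$.

1. If $W-R>\operatorname{val}(B)$, then $\operatorname{RV-PUT}(\mu)\subseteq B$.
2. If $W-R\ge\operatorname{val}(B)$, then $\operatorname{RV-PUT}(\mu)\cap B\neq\emptyset$.

*Proof.* By Lemma 2.2, $\theta_m(B)$ and $\theta_m(A\setminus B)$ are multiples of $\frac12$ between $0$ and $\|m\|$. By Corollary 3.11, binary search finds them with one run of the interval process per step. One more run yields the diagram for Definition 3.12, in whose first case any survivor in $B$ can serve as $w$. Either ballot can be read off the diagram in time $\mathcal O(n^3)$. With Lemma 3.3, this gives the runtime.

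For Part 1, note that
$$\mu\ge m+(W-R)\ \text{ on forward edges},\qquad \mu\le m-(W-R)\ \text{ on backward edges}.\tag{3}$$

**Case I: $\operatorname{val}(B)\ge0$.** Here $W-R>r$. By (3), $\mu>m+r$ on forward edges and $\mu<m-r$ on backward edges. Theorem 3.6(2) gives $\operatorname{RV-PUT}(\mu)=\{w\}\subseteq B$.

**Case II: $\operatorname{val}(B)<0$.** Let $t=\theta_m(A\setminus B)=-\operatorname{val}(B)$. For every $r'$ with $t-\frac12<r'<t$, the number $2r'$ lies strictly between the consecutive integers $2t-1$ and $2t$. So the relative order of all numbers $m(e)\pm r'$ is the same for all these $r'$. Definitions 3.1 and 3.8 use only this order. Hence $\sigma_B$ is the defending ballot for the bounds $m\pm r'$ for every such $r'$.

Since $R-W<t$, we can choose such an $r'$ with $r'\ge R-W$. By (3), $\mu\ge m-r'$ on forward edges and $\mu\le m+r'$ on backward edges. Theorem 3.10 and Corollary 3.11 give
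$$\operatorname{RV-PUT}(\mu)\subseteq\{a\mid\theta_m(a)\le r'\}\subseteq B,$$
where the last inclusion holds because $r'<t$.

For Part 2, apply Part 1 with $W+\varepsilon$ in place of $W$. For every $\varepsilon>0$, the weighting $\mu+\varepsilon\sigma_B$ lies in $\bigcup_{b\in B}\operatorname{Win}(b)$. This set is closed by Lemma 2.2, so it contains $\mu$. ∎

We now describe the game. A profile with margins $m$ has been cast. Each remaining voter has a nonnegative integer weight and belongs either to the *coalition*, of total weight $W$, or to the *opposition*, of total weight $R$. These voters may act in any order or simultaneously, and each may see any of the earlier ballots. The coalition can *force* an outcome if it has a strategy that achieves it against every strategy of the opposition.

**Theorem 3.14 (Main theorem).** Let $\emptyset\ne B\subsetneq A$. Under River with PUT, the coalition can force

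1. that some winner lies in $B$ if and only if $W-R\ge\operatorname{val}(B)$;
2. that all winners lie in $B$ if and only if $W-R>\operatorname{val}(B)$.

Whenever it can do so, it suffices that all its members cast $\sigma_B$. This ballot and $\operatorname{val}(B)$ are computable in polynomial time from $m$ and $B$ alone.

*Proof.* The ballots of the opposition sum to a weighting of norm at most $R$. So Theorem 3.13 gives sufficiency and the runtime.

For necessity, let all members of the opposition cast $\sigma_{A\setminus B}$, and apply Theorem 3.13 with the two sides exchanged. If $W-R<\operatorname{val}(B)$, then $R-W>\operatorname{val}(A\setminus B)$ by (2), and no winner lies in $B$. If $W-R\le\operatorname{val}(B)$, then $R-W\ge\operatorname{val}(A\setminus B)$, and some winner lies outside $B$. ∎

The constructive and destructive online problems of [HHR14], in their default nonunique-winner model, are Parts 1 and 2 with $B$ a top segment of the coalition's preference order. The cases $B=\emptyset$ and $B=A$ are trivial. Ordinary coalitional manipulation is the case $R=0$.

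**Corollary 3.15.** For River with PUT, constructive and destructive online weighted coalitional manipulation in the nonunique-winner model are in P. If $R=0$ and $W\ge1$, the coalition can make $w$ a winner exactly if $\theta_m(w)\le W$, and the only winner exactly if $\theta_m(w)\le W-1$. All such alternatives can be found in total time $\mathcal O(n^2\log n)$.

*Proof.* The first statement is immediate from Theorem 3.14. For the second, $\operatorname{val}(\{w\})$ equals the integer $\theta_m(w)$ if that is positive, and is at most zero otherwise. The runtime follows from Corollary 3.11 and Lemma 3.3. ∎

Thus the lower bound from Section 2.3 is attained. For electing a given alternative, $W$ copies of one transitive ballot achieve as much as changing every margin independently by up to $W$.

**Example 3.16.** In the election with a Condorcet paradox from the introduction of [Mal24], Alice beats Bob by $3$, Bob beats Charlie by $5$, and Charlie beats Alice by $1$. Their distances to winning are $0$, $1$ and $2$. The attacking ballot for Charlie is Charlie $\succ$ Alice $\succ$ Bob. If the voters casting it outweigh all other additional voters by three, Charlie is the only winner. Ranking the current winner Alice last is worse: even without opposition, five such ballots are needed before Charlie wins at all.

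### Fixed Tiebreaks

A *fixed tiebreak* is a priority order on $E$ that is chosen before the ballots are cast and orders edges of equal margin.

**Corollary 3.17.** For River with any given fixed tiebreak, one can decide in polynomial time whether the coalition can force the winner to lie in $B$. The answer depends on the remaining voters only through $W-R$. One ballot, computable in polynomial time and independent of $W$ and $R$, succeeds whenever any strategy does.

*Proof.* Let $N=|E|$, and let $p\colon E\to\{0,\dots,N-1\}$ be the bijection that gives larger values to edges of higher priority. For integer margins $\mu$, the fixed tiebreak yields the only ordering that is descending for $N\mu+p$. So its winner is the only element of $\operatorname{RV-PUT}(N\mu+p)$. Theorem 3.13 holds for all integer weightings. The proof of Theorem 3.14 therefore applies to the initial weighting $Nm+p$, with all remaining voter weights multiplied by $N$. ∎

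## 3.5 Single Edges of the River Diagram

The proofs above control the root of the River diagram without determining which edges are possible. That question is hard even when no further ballots are cast.

**Theorem 3.18.** Given a profile and an edge $e$, it is NP-complete to decide whether $e$ lies in the River diagram of some descending ordering. This holds even for unweighted profiles whose margins all lie in $\{\pm1,\pm3\}$.

*Proof.* The ordering is a certificate. For hardness we use the following NP-complete problem [FHW80]: given a directed graph $G$ and four distinct vertices $s_1,t_1,s_2,t_2$, are there vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$?

Delete all loops and all edges into $s_1$ or $s_2$, and subdivide every remaining edge. This preserves the answer. Now $G$ has no pair of opposite edges, and no two terminals are adjacent.

Form $H$ by adding a vertex $q$, the edge $(t_1,q)$, and an edge $(q,v)$ for every vertex $v\notin\{t_1,s_2\}$ of $G$. The graph $H$ has no opposite edges either. Its vertices are the alternatives, and its edges get margin $3$. Every other pair gets margin $1$ in one direction, chosen so that $e=(t_2,s_1)$ has margin $1$.

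These margins are realized by $\mathcal O(n^2)$ ballots, following McGarvey [McG53]. Start with any one ballot. For an ordering $L$ of $A\setminus\{x,y\}$, the two ballots $x\succ y\succ L$ and $L^{\mathrm{reversed}}\succ x\succ y$ raise $m(x,y)$ by $2$ and affect no other pair.

**Disjoint paths yield an ordering.** Process the edges of the two paths and $(q$'s incoming edge$)$ $(t_1,q)$ first. They are all accepted. Then process the other edges of $H$. The only one into $s_1$ is $(q,s_1)$, which [CC] rejects, and there is none into $s_2$. So $s_1$ and $s_2$ remain roots, and $t_2$ lies in the tree of $s_2$. If $e$ is processed next, it is accepted.

**An ordering yields disjoint paths.** Suppose that $e$ is accepted, and let $F$ be the forest after all edges of $H$ have been processed. Then $s_1$ is a root of $F$, and $t_2$ lies in a tree with a different root $\rho$.

An edge of $H$ into a root of $F$ must have been rejected by [CC], so its source lies in the tree of that root. Applied to $(q,s_1)$, this gives a path from $s_1$ to $q$ in $F$. Its last edge is $(t_1,q)$. So the tree of $s_1$ contains $q$ and a path in $G$ from $s_1$ to $t_1$.

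The tree of $\rho$ therefore contains neither $q$ nor $t_1$. By the same observation, $(q,\rho)$ is not an edge of $H$, which leaves only $\rho=s_2$. This tree thus contains a path in $G$ from $s_2$ to $t_2$. The two paths lie in different trees, so they are disjoint. ∎

**Corollary 3.19.** Unless P = NP, no polynomial-time algorithm computes the union of all River diagrams of a profile. In particular, no polynomial-time adjustment of the semi-River process does.

# 4 Conclusions & Outlook

## Conclusions

The interval semi-River diagram yields two ballots. The exploration order of directed Prim elects a chosen survivor, and the order of the strong components excludes all eliminated alternatives. Together they solve the game between two opposing coalitions, under PUT and under every fixed tiebreak. River's branching condition thus makes optimal strategic voting tractable, whereas manipulating Ranked Pairs is NP-hard for a single voter. Deciding which edges can appear in a River diagram remains NP-hard.

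## Future work

Theorem 3.14 does not cover the goal of having exactly one PUT winner when several alternatives are acceptable. This goal can depend on the individual weights. With two tied alternatives and no coalition ballots, the opposition can preserve the tie exactly if its weights split evenly; compare the hardness results for Plurality in [HHR14]. We leave its unweighted version open.

For tiebreaks that depend on the ballots, Theorem 3.13 decides the game unless $W-R=\operatorname{val}(B)$. This boundary case also remains open, as does the question of whether Ranked Pairs has ballots like those of Theorem 3.10 when runtime is ignored.
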